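# A SHORT CONVERGENCE PROOF FOR THE SUN–LIU CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems for the conjugate gradient method of Sun and Liu are derived from one elementary lemma, which treats the Goldstein and Armijo line searches together. If the objective is bounded below and its gradient is uniformly continuous on the initial level set, the gradients tend to zero. If the objective is uniformly convex and twice continuously differentiable, the iterates converge R-linearly. The proofs use no angle condition, no lower bound on the step size and no Zoutendijk condition. The restriction $\mu_1<1/2$ in the original rate theorem is not needed.

*2020 Mathematics Subject Classification.* Primary 90C30; Secondary 65K05.

*Key words and phrases.* Conjugate gradient method, Goldstein line search, Armijo line search, global convergence, linear convergence rate.

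---

Let $f:R^n\to R$ be differentiable, with gradient $g$. To minimize $f$, Sun and Liu [1] fix $t>1$ and use the iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{0.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\frac{\|g_k\|}{t\|d_{k-1}\|}\,d_{k-1}\quad(k\ge2). \tag{0.2}$$

Here and below $g_k=g(x_k)$ and $f_k=f(x_k)$. The step size comes from one of two rules.

(1) Armijo line search. Given $\beta,\delta\in(0,1)$, the step $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x_k+\alpha d_k)-f_k\le\delta\alpha g_k^\top d_k. \tag{0.3}$$

(2) Goldstein line search. Given $0<\mu_1<\mu_2<1$, the step $\alpha_k$ is any positive number with

$$\mu_2\alpha_kg_k^\top d_k\le f(x_k+\alpha_kd_k)-f_k\le\mu_1\alpha_kg_k^\top d_k. \tag{0.4}$$

The main result of [1] has a global part and a rate part. For $f$ bounded below, $g_k\to0$ under the Goldstein rule if $g$ is uniformly continuous, and under the Armijo rule if $g$ is Lipschitz, in each case on an open convex set containing the initial level set [1, Theorems 2.4 and 2.5]. For uniformly convex $f\in C^2$, the Goldstein rule with $\mu_1<1/2$ gives R-linear convergence [1, Theorem 3.2].

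The shortest earlier route to these results that we know uses the general theory of descent methods, and it analyzes the line search twice. Under uniform continuity, one checks an angle condition and obtains a contradiction from a first-order expansion; see Wolfe [2] and Fletcher [3, Section 2.5]. For the rate, one starts again with a Lipschitz gradient, bounds the step size from below, converts this into a bound on the decrease, and finishes with Polyak's argument [4, 5]. Related work includes the short global convergence proof of Christianson [6] for de-linked Goldstein conditions, and the analysis of a Goldstein-type search for Lipschitz gradients by Neumaier and Kimiaei [7].

In this paper the line search is analyzed once, for both rules, with no continuity assumption on $g$. The outcome is a point $y_k$ of the level set that satisfies two inequalities in which the step size does not appear. Passing to the limit in them gives global convergence. Combining them with a Lipschitz bound gives, in one line, the decrease needed for the rate.

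The ingredients have precedents. Formula (0.2) defines a gradient method with relative error in the sense of Bertsekas [8, Section 1.2]. Khanh, Mordukhovich and Tran [9, (2.6) and (3.7)] measure descent by $\|d_k\|^2$ and recover $g_k$ from $d_k$, as we do. The equation satisfied by $y_k$ is that of the Curry–Altman step [10, Section 14.2], and the auxiliary function that produces it is familiar from Moré and Thuente [11]. The two inequalities resemble the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [12]. Our contribution is the reduction of the whole analysis to Lemma 1.1.

Section 1 contains the algorithm and the lemma. Sections 2 and 3 deduce global convergence and the rate, and Section 4 summarizes what has been simplified. Since the algorithm is unchanged, we refer to [1] for numerical tests.

## 1. Algorithm

Put $L_0=\{x\in R^n: f(x)\le f_1\}$. Each theorem will say which of the following assumptions it uses.

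(H1): $f$ is bounded below on $L_0$.

(H2): $g$ is uniformly continuous on $L_0$.

(H2′): There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in L_0$.

In [1] the last two are imposed on an open convex set containing $L_0$, so the assumptions made there imply ours.

**Algorithm 1.1** ([1], with zero stopping tolerance).

Step 1: Choose $x_1\in R^n$, $t>1$ and one of the two line searches. Put $k=1$.

Step 2: Stop if $g_k=0$. Otherwise form $d_k$ by (0.2) and obtain $\alpha_k$ from the line search.

Step 3: Form $x_{k+1}$ by (0.1), increase $k$ by one and return to Step 2.

As in [1], we consider an infinite run, so $g_k\ne0$ for every $k$. The only property of (0.2) that we use is

$$\|d_k+g_k\|\le\|g_k\|/t. \tag{1.1}$$

Expanding $\|d_k+g_k\|^2\le\|g_k\|^2$, and applying the triangle inequality to (1.1), we get respectively

$$-g_k^\top d_k\ge\tfrac12\|d_k\|^2,\qquad \|d_k\|\ge(1-1/t)\|g_k\|. \tag{1.2}$$

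In particular $d_k\neq0$, the values $f_k$ decrease, and every $x_k$ lies in $L_0$.

**Lemma 1.1.** *For either line search there is $c>0$, depending only on its parameters, such that for every $k$ some $y_k\in L_0$ satisfies*

$$c\|d_k\|\,\|y_k-x_k\|\le f_k-f_{k+1}, \tag{1.3}$$

$$c\|d_k\|\le\|g(y_k)-g_k\|+\|y_k-x_k\|. \tag{1.4}$$

*Proof.* Write $p=-g_k^\top d_k$, and set

$$(a,\nu,\tau)=\begin{cases}(\mu_1,\ \mu_2,\ \alpha_k)&\text{(Goldstein)},\\ (\beta\delta,\ \delta,\ \alpha_k/\beta)&\text{(Armijo)},\end{cases}\qquad c=\tfrac12\min\{a,1-\nu\}.$$

Either rule, together with (1.2), gives $f_k-f_{k+1}\ge a\tau p\ge c\tau\|d_k\|^2$. Hence (1.3) holds for any $y_k=x_k+sd_k$ with $0\le s\le\tau$.

If the Armijo rule accepts $\alpha_k=1$, take $y_k=x_{k+1}$. Then (1.4) holds because $c<1$.

In every other case the function

$$\psi(s)=f(x_k+sd_k)-f_k+\nu ps$$

satisfies $\psi(\tau)\ge0$, by the left inequality in (0.4) or because $\tau$ was rejected in (0.3). Also $\psi(0)=0$ and $\psi'(0)=-(1-\nu)p<0$. So the minimum of $\psi$ on $[0,\tau]$ is negative and is attained at an interior point $s$. Take $y_k=x_k+sd_k$. From $\psi(s)<0$ we get $y_k\in L_0$, and from $\psi'(s)=0$ we get

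$$(g(y_k)-g_k)^\top d_k=(1-\nu)p\ge c\|d_k\|^2. \tag{1.5}$$

The Cauchy–Schwarz inequality now gives (1.4). □

## 2. Global convergence

**Theorem 2.1.** *Under* (H1) *and* (H2), *an infinite run of Algorithm 1.1 with either line search satisfies $g_k\to0$.*

*Proof.* By (H1), $f_k-f_{k+1}\to0$. Suppose that $\|d_k\|\ge\epsilon>0$ along a subsequence. Along it, (1.3) gives $y_k-x_k\to0$, and then (H2) gives $g(y_k)-g_k\to0$. This contradicts (1.4). Thus $d_k\to0$, and $g_k\to0$ by (1.2). □

**Theorem 2.2.** *Under* (H2′), *an infinite run of Algorithm 1.1 with either line search satisfies*

$$f_k-f_{k+1}\ge C\|g_k\|^2\quad(k\ge1),\qquad C=\frac{c^2(1-1/t)^2}{1+L}. \tag{2.1}$$

*Proof.* By (1.4), (H2′) and (1.3),

$$c^2\|d_k\|^2\le(1+L)\,c\|d_k\|\,\|y_k-x_k\|\le(1+L)(f_k-f_{k+1}).$$

Now apply the second inequality in (1.2). □

**Remark 2.1.** Theorem 2.1 contains Theorems 2.2–2.5 of [1], and it also covers the Armijo rule without a Lipschitz assumption. Under (H1) and (H2′), summing (2.1) gives

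$$\sum_{k}\frac{(g_k^\top d_k)^2}{\|d_k\|^2}\le\sum_k\|g_k\|^2<\infty,$$

which is the Zoutendijk condition of [1, Theorem 2.1].

**Remark 2.2.** The proof of [1, Theorem 2.5] uses the Lipschitz bound on a segment ending at a rejected Armijo trial point. That segment need not stay in the set where the bound is assumed. The difficulty does not arise here, because $y_k\in L_0$.

## 3. Linear convergence rate

We use the same convexity assumption as [1].

(H3): $f$ is twice continuously differentiable and uniformly convex. The latter means that, for some $\mu>0$,

$$(g(x)-g(y))^\top(x-y)\ge\mu\|x-y\|^2\qquad(x,y\in R^n).$$

The passage from (2.1) to a rate is Polyak's argument [4], which we give in full.

**Theorem 3.1.** *Under* (H3), *$f$ has a unique minimizer $x^*$. Put $f^*=f(x^*)$. For an infinite run of Algorithm 1.1 with either line search, there is $q\in(0,1)$ such that, for all $k\ge1$,*

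$$f_{k+1}-f^*\le q\,(f_k-f^*),\qquad \|x_k-x^*\|^2\le\frac{2(f_1-f^*)}{\mu}\,q^{k-1}.$$

*In particular, $x_k\to x^*$ R-linearly.*

*Proof.* Integrating the inequality in (H3) along a segment gives

$$f(y)\ge f(x)+g(x)^\top(y-x)+\frac\mu2\|y-x\|^2\qquad(x,y\in R^n). \tag{3.1}$$

Taking $x=x_1$ shows that the closed convex set $L_0$ is bounded. Hence $f$ has a minimizer $x^*$. Also, the Hessian is bounded on $L_0$, so (H2′) holds. Taking $x=x^*$ gives

$$\frac\mu2\|y-x^*\|^2\le f(y)-f^*, \tag{3.2}$$

so the minimizer is unique.

The right side of (3.1) is at least $f(x)-\|g(x)\|^2/(2\mu)$. With $x=x_k$ and $y=x^*$, this yields $\|g_k\|^2\ge2\mu(f_k-f^*)$. Therefore, by (2.1),

$$f_{k+1}-f^*\le q\,(f_k-f^*),\qquad q=1-2\mu C<1.$$

No iterate is a minimizer, so $q>0$. Iterating this inequality and using (3.2) with $y=x_k$ gives the second estimate. □

**Remark 3.1.** The constant $C$ was chosen for brevity. For the Goldstein rule under (H2′), the same point $y_k$ also gives a better constant than that of [1]. Squaring (1.1) without discarding a term gives $2p\ge\|d_k\|^2+(1-t^{-2})\|g_k\|^2$, and hence $p^2\ge(1-t^{-2})\|g_k\|^2\|d_k\|^2$. By (1.5), $(1-\mu_2)p\le L\alpha_k\|d_k\|^2$. Consequently

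$$f_k-f_{k+1}\ge\mu_1\alpha_kp\ge\frac{\mu_1(1-\mu_2)(1-t^{-2})}{L}\,\|g_k\|^2.$$

The corresponding estimate [1, (2.4) and (3.1)] has the smaller factor $(t-1)^2/(t+1)^2$ in place of $1-t^{-2}$.

## 4. Conclusions

Every convergence theorem of [1] follows from (1.1) and the minimization of one function of one variable. The step size bounds, the proof that the gradients are bounded and the separate Armijo analysis are no longer needed, and the Zoutendijk condition becomes a corollary. Compared with the classical theory of descent methods, the saving is that one line search argument serves both the global theorem and the rate theorem. It needs regularity of the gradient only on the level set, and under (H3) it gives the linear rate for the Armijo rule and for all Goldstein parameters $0<\mu_1<\mu_2<1$.

## References

[1] M. Sun and J. Liu, A linearly convergent conjugate gradient method for unconstrained optimization problems, vol. **36**, no. 3 (2011), 611–622.

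[2] P. Wolfe, Convergence conditions for ascent methods, *SIAM Review* **11** (1969), 226–235.

[3] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, 1987.

[4] B. T. Polyak, Gradient methods for the minimisation of functionals, *USSR Computational Mathematics and Mathematical Physics* **3** (1963), 864–878.

[5] H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, arXiv:1608.04636.

[6] B. Christianson, Global convergence using de-linked Goldstein or Wolfe linesearch conditions, *Advanced Modeling and Optimization* **11** (2009), 25–31.

[7] A. Neumaier and M. Kimiaei, An improvement of the Goldstein line search, *Optimization Online*, version of November 30, 2023.

[8] D. P. Bertsekas, *Nonlinear Programming*, 3rd ed., Athena Scientific, 2016.

[9] P. D. Khanh, B. S. Mordukhovich and D. B. Tran, Inexact reduced gradient methods in nonconvex optimization, arXiv:2204.01806.

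[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[11] J. J. Moré and D. J. Thuente, Line search algorithms with guaranteed sufficient decrease, *ACM Trans. Math. Softw.* **20** (1994), 286–307.

[12] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, *Math. Program.* **137** (2013), 91–129.
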